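\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ord}{\mathsf{ord}}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\Large\bf A Trace Formula for the Order of Phase-type Distributions with Large Algebraic Degree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The order of a phase-type distribution may exceed its algebraic degree $n$, and it is hard to compute in the worst case. We show that in a wide range it is nevertheless given by a formula. Let $\gamma_1,\ldots,\gamma_n$ be the poles of a discrete-time phase-type distribution, with $\gamma_1$ simple and dominant, and let $-\Delta$ be the infimum of the power sums $\sum_i(\gamma_i/\gamma_1)^k$. Assume a spectral gap, a weak bound on the residues, and that the power sums are somewhat smaller than $\sqrt n$. Then the order is exactly $n+\max\{0,\lceil\Delta\rceil\}$, unless $\Delta$ lies at or just below an integer, where it may be larger by one. The threshold $\sqrt n$ is sharp up to logarithms. The additional poles can all be taken equal to one real number, and a minimal representation is obtained in $O(n^2)$ arithmetic operations. In continuous time we obtain the analogous exact formula for mixtures with two time scales. We also prove that, for large random generators of balanced, sparse or stiff type, the construction recovers a minimal representation from the Laplace-Stieltjes transform with probability tending to one.

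\section{Introduction}

Phase-type (PH) distributions are the laws of absorption times of finite Markov chains, in discrete or continuous time. They allow general service times and lifetimes to be built into Markov models, at the price of one state for every phase; see Neuts \cite{Neuts}. Many chains give the same law, and the least number of phases among them is the {\it order} of the distribution. It is at least the {\it algebraic degree}, the number of poles of the transform. The {\it minimal PH representation problem} is to find the order and a chain attaining it. In control theory the same question is known as the minimal positive realization problem; see the surveys of Commault and Mocanu \cite{CM} and Benvenuti \cite{Bsurvey}.

Exact answers are known in special situations. For example, Commault and Chemla \cite{CC} show that order and degree agree in continuous time when the poles are real and the numerator has degree at most one, and Horv\'ath and Telek \cite{HT} treat order three. In general one has bounds that do not meet. Lower bounds are given by O'Cinneide \cite{OC91}, Hadjicostis \cite{Had} and Benvenuti \cite{Blower}. Upper bounds come from constructions that add phases, such as those of Mocanu and Commault \cite{MC}, Czaja et al.\ \cite{CJM}, Benvenuti \cite{Bupper} and Peralta \cite{Peralta}.

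Our starting point is the work of Liu, Yao and Zhang \cite{LYZ}. They express the equality of order and degree as the solvability of a bilinear system, and search for a solution by alternating minimization. The limit points of their algorithm are critical points, but need not be solutions. On small random generators it often succeeds, although less often as the size grows. They leave open the case in which the order exceeds the degree, and name its main difficulty: the representation then has eigenvalues that do not appear in the transform, and these have to be identified. We call them {\it hidden poles}. Since then Z.~Liu \cite{ZLiu} has proved that, in discrete time, deciding whether order equals degree is complete for the existential theory of the reals. So no efficiently computable formula holds for all distributions unless $\mathrm{P}=\mathrm{NP}$.

In this paper we show that there is such a formula when the degree $n$ is large compared with a few analytic characteristics of the distribution. Let $s_k$ be the sum of the $k$th powers of the poles, scaled so that the dominant pole is one, and put $\Delta=\sup_k(-s_k)$. Traces of powers of a nonnegative matrix are nonnegative, and each hidden pole raises them by at most one. Hence at least $\Delta$ hidden poles are needed. Our main result, Theorem \ref{thm:main}, says that this elementary bound is the truth:
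\[
n+\lceil\Delta\rceil_+\ \le\ \mbox{order}\ \le\ n+\lceil\Delta+\delta\rceil_+ ,
\qquad \lceil x\rceil_+=\max\{0,\lceil x\rceil\}.
\]
For a fixed spectral gap, $\delta=O(\sup_ks_k^2\,(\log n)^2/n)$. In this range the order is determined by the poles, even though the residues may be almost exponentially large and a number of initial probabilities proportional to $n$ are nearly unrestricted. We also describe the admissible hidden poles, show that $\delta$ cannot be improved beyond logarithmic factors, and pass to continuous time. For the three random ensembles tested in \cite{LYZ}, the construction finds a minimal representation with probability tending to one, without iteration or an initial guess.

The closest earlier result in spirit is the theorem of Boyle and Handelman \cite{BH}, made constructive by Laffey \cite{Laffey}. It implies that a list with a simple dominant element and positive power sums becomes the spectrum of a nonnegative matrix after sufficiently many zeros are appended. Here every state must be counted, negative power sums must be repaired at the least cost, and the numerator must be realized as well. We borrow several devices. Factoring $\det(I-zA)$ as a power series and accounting for traces by cycles follows \cite{BH} and Kim et al.\ \cite{KOR}. A series of cycles is used in \cite{MC}, and a single feedback row is the unicyclic form studied by He and Zhang \cite{HZ05}. Our block expansion is a version of the spectral polynomial algorithm \cite{HZ06}. Weak delayed feedback, with signs controlled by the dominant pole, appears in \cite{Peralta}. What is new is a construction that uses exactly as many states as the lower bound demands.

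Section \ref{sec:problem} sets out the discrete-time problem and our assumptions. Section \ref{sec:alg} gives the construction and the order formula. Section \ref{sec:cts} treats continuous time, and Section \ref{sec:random} treats dense and random chains and gives examples. Section \ref{sec:conclude} concludes. Two lemmas are proved in the Appendix.

Vectors are rows, $\one$ is a row of ones, and $\ee_m$ is the last unit row vector of dimension $m$. Logarithms are natural. For a power series $f=\sum_k f_kz^k$ we write $f_{<T}=\sum_{k<T}f_kz^k$ and $\|f\|_R=\sum_k|f_k|R^k$. This norm is submultiplicative, and it does not increase when $f(z)$ is replaced by $f(xz)$ with $0\le x\le1$.

\section{Minimal PH Representation Problem: Discrete-time Case}\label{sec:problem}

Consider a probability distribution $(g_k)_{k\ge1}$ with rational generating function
\[
\cG(z)=\sum_{k\ge1}g_kz^k=\frac{\widetilde p(z)}{\widetilde q(z)},\qquad \widetilde q(z)=\prod_{i=1}^n(1-\gamma_iz).
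\]
Here $\widetilde p$ and $\widetilde q$ are coprime, and $n=\max\{\deg\widetilde p,\deg\widetilde q\}\ge2$ is the algebraic degree, so some $\gamma_i$ may vanish. The $\gamma_i$ are the poles of $\cG(1/x)$, with multiplicity, and we call them the {\it poles} of the distribution. An {\it $m$-order representation} is a probability vector $\alpha$ and a substochastic $m\times m$ matrix $\widetilde A$, with $I-\widetilde A$ nonsingular, such that
\begin{equation}\label{eq:rep}
\cG(z)=z\alpha(I-z\widetilde A)^{-1}(I-\widetilde A)\one^\top .
\end{equation}
The least such $m$ is denoted by $\ord(\cG)$. By \eqref{eq:rep}, $\prod_i(x-\gamma_i)$ divides $\det(xI-\widetilde A)$. The remaining $m-n$ eigenvalues of $\widetilde A$ are the hidden poles.

We assume throughout that $\rho:=\gamma_1>|\gamma_i|$ for $i\ge2$. Then $\rho<1$ and $g_k/\rho^k$ has a limit $w>0$. For $k\ge1$ put
\[
s_k=\sum_{i=1}^n\Big(\frac{\gamma_i}{\rho}\Big)^k,\qquad y_k=\frac{g_k}{w\rho^k},
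\qquad\mbox{and}\qquad \Delta=\sup_{k\ge1}(-s_k),\qquad S=\sup_{k\ge1}|s_k| .
\]
Both sequences tend to one, so $-1\le\Delta\le S$ and $1\le S\le n$. Our assumptions are that, for some integer $K\ge1$ and $\Lambda=K\log n$,
\begin{itemize}
\item[({\bf A1})] $|s_k-1|\le e^{-2k/K}$ for all $k>K$;
\item[({\bf A2})] $|y_k-1|\le \exp\big((10^{-4}n-k)/K\big)$ for all $k\ge1$;
\item[({\bf A3})] $n\ge C\Lambda(S+\Lambda)$.
\end{itemize}
The absolute constant $C$ is fixed in the proof of Theorem \ref{thm:main}.

We comment on these conditions. If $|\gamma_i|\le e^{-\beta}\rho$ for $i\ge2$, then ({\bf A1}) holds with $K=\lceil(2+\log n)/\beta\rceil$. If moreover $g_k=w\rho^k+\sum_{i\ge2}w_i\gamma_i^k$, then ({\bf A2}) holds as soon as $\sum_{i\geq2}|w_i|/w\le\exp(10^{-4}n/K)$. Zeros among the first $10^{-4}n$ probabilities are allowed. The hard instances of \cite{ZLiu} have $g_k=0$ for all $k<n$, and so violate ({\bf A2}). Condition ({\bf A3}) allows gaps down to about $n^{-1/2}$. For a fixed gap it asks only that $S$ improve on the trivial bound $n$ by a factor of order $(\log n)^2$.

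\section{Trace Matching Algorithm}\label{sec:alg}

\subsection{Some Properties and a Lower Bound}

The lower bound is a standard spectral argument, compare \cite{Had,Blower}, and we claim no novelty for it.

\begin{proposition}\label{prop:lower}
The hidden poles of a minimal representation have modulus at most $\rho$, and $\ord(\cG)\ge n+\lceil\Delta\rceil_+$.
\end{proposition}

\begin{proof}
In a minimal representation, of order $m$ say, every state is reachable from $\alpha$. As $\alpha\widetilde A^k\one^\top=\sum_{j>k}g_j=O(\rho^k)$, every entry of $\widetilde A^k$ is $O(\rho^k)$. This bounds the eigenvalues, and then $0\le\rho^{-k}\tr\widetilde A^k\le s_k+m-n$ for every $k$.
\end{proof}

For the upper bound we assemble a chain from blocks. A {\it block of length $\ell$} is a polynomial $\varphi(z)=1-\sum_{i=1}^{\ell}u_iz^i$ with all $u_i\ge0$. The first lemma produces blocks with approximately prescribed traces. It and the next lemma are proved in the Appendix.

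\begin{lemma}\label{lem:block}
Let $K\ge1$, $c=K/(K+1)$ and $R=1+1/(2K)$. Suppose that $1\ge\kappa_1\ge\kappa_2\ge\cdots$ and $c^k/2\le\kappa_k\le3c^k$, and let $V(z)=\exp(\sum_{k\ge1}\kappa_kz^k/k)=\sum_k v_kz^k$. For every integer $T\ge2$, the polynomial $(1-z)V_{<T}(z)$ is a block of length $T$ with $u_T=v_{T-1}\ge c^T/(2T)$, and
\[
\|V_{<T}/V-1\|_R\le(8K)^6e^{-T/(7K)} .
\]
\end{lemma}

Given blocks $\varphi_j=1-\sum_{i\le\ell_j}u_{ji}z^i$, $1\le j\le J$, and an integer $L\ge1$, put $m=L+\sum_j\ell_j$ and $D=\prod_j\varphi_j$. Their {\it series matrix} $H_0$ is the following nonnegative $m\times m$ matrix. The states are arranged in a line: $\ell_1$ states for block $1$, then $\ell_2$ states for block $2$, and so on, followed by $L$ further states. Each state except the last leads to the next with weight one. The last state of block $j$ also leads, with weight $u_{ji}$, to the $i$th state from the end of that block, where $i=1$ means itself. Thus $\det(I-zH_0)=D(z)$. The second lemma tells us when a function is a nonnegative combination of the passage functions to state $m$.

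\begin{lemma}\label{lem:series}
Let $a>0$ satisfy $\varphi_1(1/a)=0$ and $\varphi_j(1/a)>0$ for $j\ge2$. Let $f=\sum_{k\ge1}f_kz^k$ have nonnegative coefficients, and let $Df$ be a polynomial of degree at most $m$. Suppose that, for some $f_\infty>0$, we have $|f_k/(f_\infty a^k)-1|\le\theta$ for all $k>L$, where
\begin{equation}\label{eq:flat}
2\theta\prod_{j=2}^J\frac{2}{\varphi_j(1/a)}\le u_{1\ell_1}a^{-\ell_1}.
\end{equation}
Then $f(z)=zx(I-zH_0)^{-1}\ee_m^\top$ for a nonnegative vector $x$, which is computed from $f_1,\ldots,f_m$ in $O(m^2)$ arithmetic operations.
\end{lemma}

\subsection{The Construction}

The data are integers $K\ge1$, $d\ge0$, $m\ge2$, and real polynomials $p,q$ of degree at most $m-d$ with $p(0)=0$ and $q(0)=1$. They need not be coprime. In this subsection $s_k$ and $y_k$ are defined by
\[
q(z)=\exp\Big(-\sum_{k\ge1}\frac{s_kz^k}{k}\Big),\qquad Y(z)=\frac{p(z)}{q(z)}=\sum_{k\ge1}y_kz^k .
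\]
Put $b=1-m^{-2}$, $\eta=\exp(-10^{-4}m/K)$ and $\Lambda_0=K\log m$. We suppose that, for some $0<\delta_0\le M$ and $\nu=M^2/\delta_0$,
\begin{itemize}
\item[({\bf B1})] $|s_k-1|\le e^{-2k/K}$ for $k>K$;
\item[({\bf B2})] $y_k\ge0$ and $|y_k-1|\le\eta^{-1}e^{-k/K}$ for $k\ge1$;
\item[({\bf B3})] the numbers $d+1$ and $s_k+db^k$, $1\le k\le K$, lie in $[\delta_0,M]$;
\item[({\bf B4})] $m\ge C_0\Lambda_0(\nu+\Lambda_0)$.
\end{itemize}
The aim is an $m$-state realization of $Y$ with the additional eigenvalue $b$ repeated $d$ times. Each copy of $b$ is carried by a block that has no cycles of length at most $K$. Such a block contributes nothing to the first $K$ traces, so these need only be nonnegative after $db^k$ has been added. They are supplied by short cycles. A long leading block and a weak feedback then remove all remaining errors. The parameters are
\begin{gather*}
\varepsilon=\eta^2,\qquad a=1-\varepsilon,\qquad c=\frac K{K+1},\qquad c_1=\frac{8K}{8K+1},\\
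T=\lceil100\Lambda_0\rceil,\qquad T_1=\lfloor m/16\rfloor,\qquad k_0=\lceil10^{-4}m\rceil+2K .
\end{gather*}
We also use the polynomial $W(z)=1+\varepsilon(z+z^2+\cdots+z^{k_0})$, which satisfies
\begin{equation}\label{eq:W}
(1-z)W(z)=1-az-\varepsilon z^{k_0+1}.
\end{equation}

\noindent{\bf Step-a:} Let $\kappa_k=1$ for $k\le K$ and $\kappa_k=c^k$ for $k>K$. Form $V$ as in Lemma \ref{lem:block}, and let $F(z)=(1-z)V_{<T}(z)$.

\medskip
\noindent{\bf Step-b:} Define $t_k$ by
\[
\Phi(z):=\frac{q(z)}{(1-z)W(z)V(az)V(bz)^d}=\exp\Big(-\sum_{k\ge1}\frac{t_kz^k}k\Big).
\]
With $N_k=\lceil36\nu/k\rceil$, solve successively for $r_1,\ldots,r_{T-1}$ the equations
\begin{equation}\label{eq:cycles}
\sum_{k\mid l}kN_kr_k^{l/k}=t_l,\qquad1\le l<T,
\end{equation}
and let $Z(z)=\prod_{k<T}(1-r_kz^k)^{N_k}$.

\medskip
\noindent{\bf Step-c:} Define the power series $\widehat V$ and the polynomial $\widehat F$ by
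\begin{equation}\label{eq:Vhat}
\widehat V(az)=\frac{q(z)}{(1-z)W(z)V_{<T}(bz)^dF(ac_1z)Z(z)},\qquad \widehat F(z)=(1-z)\widehat V_{<T_1}(z).
\end{equation}

\noindent{\bf Step-d:} Take $\varphi_1(z)=\widehat F(az)$. The other blocks are $F(ac_1z)$, $d$ copies of $F(bz)$, and $N_k$ copies of $1-r_kz^k$ for each $k<T$. Choose $L$ so that their series matrix $H_0$ has size $m$. With $D$ the product of the blocks and $Q(z)=q(z)(1-bz)^d$, apply Lemma \ref{lem:series} to
\[
X=1-Q/D\qquad\mbox{and}\qquad U=YQ/D .
\]
Call the resulting vectors $x$ and $u$. The output is $H=H_0+\ee_m^\top x$ together with $u$.

\begin{proposition}\label{prop:core}
There is an absolute constant $C_0$ such that, under {\rm({\bf B1})--({\bf B4})}, Steps a--d are well defined and give $H\ge0$ and $u\ge0$ with
\[
\det(I-zH)=q(z)(1-bz)^d,\qquad Y(z)=zu(I-zH)^{-1}\ee_m^\top .
\]
The matrix $H$ has at most $3m$ nonzero entries, and $H_{i,i+1}=1$ for $i<m$.
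\end{proposition}

\begin{proof}
Note that $d+1\le M\le\nu$. By taking $C_0$ large, ({\bf B4}) makes $m$ as large, and $K^2/m$, $\nu T/m$ and $T^2/m$ as small, as we wish. It also gives $\eta\le m^{-100}$. We use these facts without comment. In particular $c<b<a$, $K+1<T$ and $k_0<T_1$. We also have $c\ge e^{-1/K}$, $1/3\le c^K\le1/2$ and $c_1\ge e^{-1/(8K)}$. Put $R=1+1/(2K)$ and $R_1=1+1/(16K)$, so that
\[
aR\ge e^{1/(4K)},\qquad aR_1\ge e^{1/(18K)} .
\]

{\it The cycle weights are nonnegative.} Write $zW'/W=\sum\omega_kz^k$. Then
\[
t_k=s_k-1+\omega_k+(a^k+db^k)\kappa_k .
\]
For $k\le K$, \eqref{eq:W} gives $\omega_k=1-a^k$, so $t_k=s_k+db^k$. Since $c^{-k_0}\le e^3/\eta$, both $\|W-1\|_{1/c}$ and $\|zW'\|_{1/c}$ are at most $e^3m^2\eta$. Hence $|\omega_k|\le c^k/10$ for all $k$. For $k>K$ we have $|s_k-1|\le c^k/e$ by ({\bf B1}), and for $k<T$ we have $a^k\ge b^k\ge0.99$. So $t_k\ge(d+1)c^k/2$ for $K<k<T$. Together with ({\bf B3}), these estimates give
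\begin{equation}\label{eq:t}
t_k\ge\tfrac12\delta_0c^k\quad(k<T),\qquad |t_k|\le3Mc^k\quad(k\ge1).
\end{equation}
We claim that $0\le kN_kr_k\le t_k$ for $k<T$. For each $k$ satisfying this, $r_k\le c^k\delta_0/(12M)$. Thus, if it holds for all $k<\min\{l,T\}$, then
\begin{equation}\label{eq:div}
0\le\sum_{k\mid l,\ k<\min\{l,T\}}kN_kr_k^{l/k}\le3Mc^l\sum_{j\ge2}\Big(\frac{\delta_0}{12M}\Big)^{j-1}\le\frac3{11}\delta_0c^l .
\end{equation}
The claim follows by induction from \eqref{eq:cycles}, \eqref{eq:t} and \eqref{eq:div}. By \eqref{eq:cycles}, $\log(\Phi/Z)$ has no terms of degree below $T$. By \eqref{eq:t} and \eqref{eq:div}, and since $cR=1-1/(2K+2)$,
\[
\|\log(\Phi/Z)\|_R\le4M\sum_{l\ge T}(cR)^l\le16MKe^{-T/(4K)}\le m^{-24}.
\]

{\it The polynomial $\widehat F$ is a block.} By Lemma \ref{lem:block}, $F$ is a block and $\|V_{<T}/V-1\|_R\le m^{-11}$. Let
\[
\Gamma(z)=\frac{\Phi(z)}{Z(z)}\Big(\frac{V(bz)}{V_{<T}(bz)}\Big)^d\frac{V(ac_1z)}{V_{<T}(ac_1z)} .
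\]
Then $\log\Gamma$ has no terms of degree below $T$, and $\|\log\Gamma\|_R\le m^{-9}$. From \eqref{eq:Vhat},
\[
\widehat V(az)=\frac{\Gamma(z)V(az)}{(1-ac_1z)V(ac_1z)} .
\]
Therefore $\widehat V=\exp(\sum\widehat\kappa_kz^k/k)$ with
\[
\widehat\kappa_k=\kappa_k^*+\sigma_k,\qquad\kappa^*_k=1-(1-\kappa_k)(1-c_1^k),
\]
where $\sigma_k=0$ for $k<T$, and in general
\[
|\sigma_k|\le k(aR)^{-k}m^{-9}\le8Km^{-9}c_1^k\le c_1^k/(50K).
\]
We have $\kappa_k^*-\kappa^*_{k+1}\ge(1-\kappa_k)(1-c_1)c_1^k$. This is nonnegative for all $k$, and at least $c_1^k/(18K)$ for $k>K$. So $(\widehat\kappa_k)$ is nonincreasing. Also $\widehat\kappa_1=1$ and $c_1^k/2\le\widehat\kappa_k\le3c_1^k$. We may thus apply Lemma \ref{lem:block} with $8K$ and $T_1$ in place of $K$ and $T$. It shows that $\widehat F$ is a block whose last weight satisfies
\begin{equation}\label{eq:last}
\widehat v_{T_1-1}\ge e^{-m/(128K)}/m\ge\eta^{80},
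\end{equation}
and that $\|\widehat V_{<T_1}/\widehat V-1\|_{R_1}\le(64K)^6e^{-T_1/(56K)}\le\eta^9$. By \eqref{eq:Vhat},
\begin{equation}\label{eq:QD}
\frac QD=\frac{(1-z)W(z)}{1-az}\,(1+E(z)),\qquad E(z)=\frac{\widehat V(az)}{\widehat V_{<T_1}(az)}-1,
\end{equation}
where $\|E\|_{R_1}\le\eta^8$ and $E$ has no terms of degree below $T_1$. The blocks other than $\varphi_1$ have total length at most $(d+1)T+T(36\nu+T)\le m/40$. Hence $L\ge0.9m$.

{\it The coefficients of $X$ and $U$.} From now on $\|\cdot\|=\|\cdot\|_{R_1}$. If $f=\Psi/(1-az)$, then $f_ka^{-k}=\sum_{j\le k}\Psi_ja^{-j}$, and so
\begin{equation}\label{eq:geo}
|f_k|\le\|\Psi\|a^k,\qquad|f_ka^{-k}-\Psi(1/a)|\le\|\Psi\|e^{-k/(18K)} .
\end{equation}
We have $\|W\|\le2$ and $\|(1-z)W\|\le5$. By \eqref{eq:W} and \eqref{eq:QD},
\[
(1-az)X=\varepsilon z^{k_0+1}-(1-z)WE .
\]
This has norm at most one. Moreover $X_k=0$ for $k\le k_0$, and $X_ka^{-k}\ge\varepsilon-5\eta^8\ge\eta^2/2$ for $k>k_0$.

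By ({\bf B2}), $\sum_k|y_k-1|R_1^k\le2K/\eta$. Hence $Y^*:=(1-z)Y=z+(1-z)\sum_k(y_k-1)z^k$ has norm at most $6K/\eta$, and $(1-az)U=Y^*W(1+E)$ has norm at most $\eta^{-2}$. Further,
\[
U=Y-\frac{\varepsilon z^{k_0+1}Y}{1-az}+\frac{Y^*WE}{1-az}.
\]
So $U_k=y_k\ge0$ for $k\le k_0$. For $k=k_0+1+l$ with $l\ge0$, the first two terms contribute
\[
y_k-\varepsilon\sum_{j=1}^ly_ja^{l-j}=a^l+(y_k-1)-\varepsilon a^l\sum_{j=1}^l(y_j-1)a^{-j}.
\]
By ({\bf B2}) and the choice of $k_0$, $|y_k-1|\le e^{-2-l/K}\le e^{-2}a^l$. Bounding the third term of $U$ by \eqref{eq:geo}, we get
\[
U_k\ge a^l(1-e^{-2}-2K\eta-12K\eta^7)\ge a^k/2 .
\]
Thus both $f=X$ and $f=U$ have nonnegative coefficients, and $f_\infty=\lim f_ka^{-k}\ge\eta^2/2$. For $k>L$ we have $e^{-k/(18K)}\le\eta^{500}$, so \eqref{eq:geo} gives
\[
|f_k/(f_\infty a^k)-1|\le\theta:=\eta^{400}\qquad(k>L).
\]

{\it Conclusion.} The polynomials $DX=D-Q$ and $DU=p(z)(1-bz)^d$ have degree at most $m$. At $z=1/a$ the block $\varphi_1$ vanishes, and the other blocks take the values
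\[
F(c_1)\ge1-c_1\ge\frac1{9K},\qquad F(b/a)\ge1-\frac ba\ge\frac1{2m^2},\qquad1-r_ka^{-k}\ge\frac{11}{12}.
\]
There are at most $T+36\nu(1+\log T)$ cycles. So the logarithm of the product in \eqref{eq:flat} is at most an absolute constant times $\Lambda_0+\nu\log m$, and $\Lambda_0+\nu\log m\le m/(C_0K)$ by ({\bf B4}). The product is therefore at most $1/\eta$. The right side of \eqref{eq:flat} is $\widehat v_{T_1-1}$, so \eqref{eq:flat} follows from \eqref{eq:last}. Lemma \ref{lem:series} gives $x,u\ge0$. Finally, the formulas for a rank one perturbation give
\[
\det(I-zH)=D(1-X)=Q,\qquad zu(I-zH)^{-1}\ee_m^\top=\frac U{1-X}=Y .
\]
The assertions on the entries of $H$ are clear from its definition.
\end{proof}

\subsection{The Order and the Hidden Poles}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, if {\rm({\bf A1})--({\bf A3})} hold and $\delta=C\Lambda S^2/n$, then
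\begin{equation}\label{eq:main}
n+\lceil\Delta\rceil_+\le\ord(\cG)\le n+\lceil\Delta+\delta\rceil_+ .
\end{equation}
In particular,
\[
\ord(\cG)=n+\lceil\Delta\rceil_+
\]
unless $[\Delta,\Delta+\delta)$ contains a nonnegative integer. Steps a--d give a representation of order $m=n+\lceil\Delta+\delta\rceil_+$ whose matrix has at most $3m$ nonzero entries and whose hidden poles all equal $(1-m^{-2})\rho$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower}. Take $C=68C_0$, with $C_0\geq1$, and let $d=\lceil\Delta+\delta\rceil_+$. By ({\bf A3}), $\delta\le S$ and $d\le3S\le n$. So $n\le m\le2n$ and $\Lambda_0\le2\Lambda$.

We apply Proposition \ref{prop:core} to $q(z)=\widetilde q(z/\rho)$ and $p(z)=\widetilde p(z/\rho)/w$. Conditions ({\bf B1}) and ({\bf B2}) follow from ({\bf A1}) and ({\bf A2}). For $k\le K$,
\[
s_k+db^k\ge d-\Delta-dK/m^2\ge\delta-3SK/n^2\ge\delta/2 ,
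\]
and $d+1\ge\Delta+\delta+1\ge\delta$. So ({\bf B3}) holds with $\delta_0=\delta/2$ and $M=4S$. Then $\nu=32n/(C\Lambda)$, and $C_0\Lambda_0(\nu+\Lambda_0)\le68C_0n/C\le m$, which is ({\bf B4}).

We obtain $H$ and $u$, and $H$ has spectral radius one. The vector $v^\top=(I-\rho H)^{-1}\ee_m^\top$ is positive because every state leads to state $m$. Put
\[
\widetilde A=\rho\,\diag(v)^{-1}H\,\diag(v),\qquad\alpha=w\rho\,u\,\diag(v).
\]
Then $(I-\widetilde A)\one^\top=\diag(v)^{-1}\ee_m^\top\ge0$, and the right side of \eqref{eq:rep} equals $wY(\rho z)=\cG(z)$. Setting $z=1$ gives $\alpha\one^\top=1$.
\end{proof}

The proof of the upper bound uses only that $-\Delta\le s_k\le S$ for all $k$, with $-1\le\Delta\le S$. So these two numbers may be replaced by bounds read off from $s_1,\ldots,s_K$ and ({\bf A1}). All series in Steps a--d are needed only up to degree $m$. Hence, once $\rho$ and the scalar parameters are given, the representation is computed from $\widetilde p$ and $\widetilde q$ in $O(n^2)$ exact arithmetic operations.

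The same argument describes the other possible choices of hidden poles. Up to a small margin, they only have to make the traces nonnegative.

\begin{theorem}\label{thm:hidden}
Let $\mu_1,\ldots,\mu_d$ be a list closed under conjugation with $|\mu_j|<\rho$, and let $s'_k=s_k+\sum_j(\mu_j/\rho)^k$.
\begin{itemize}
\item[{\rm(i)}] If these are the hidden poles of a representation of $\cG$, then $s_k'\ge0$ for all $k$.
\item[{\rm(ii)}] Suppose that {\rm({\bf A1})--({\bf A3})} hold with $n+d$ and $s'_k$ in place of $n$ and $s_k$, and let $\delta'$ be the corresponding value of $\delta$. If $s'_k\ge\delta'$ for all $k$, then these are the hidden poles of an $(n+d)$-order representation of $\cG$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i), $s_k'=\rho^{-k}\tr\widetilde A^k$. For (ii), multiply $\widetilde p$ and $\widetilde q$ by $\prod_j(1-\mu_jz)$ and repeat the proof of the upper bound, which did not use coprimality. No further poles are added, since $\sup_k(-s'_k)+\delta'\le0$.
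\end{proof}

Next we show that the term $\delta$ is needed. Once $S$ is much larger than $\sqrt n$, the order can exceed the degree although all power sums are positive.

\begin{proposition}\label{prop:sharp}
For $2\le S\le n/100$ there is a distribution of degree $n$, with this value of $S$, which satisfies {\rm({\bf A1})} and {\rm({\bf A2})} with $K=1$, has $\Delta<0$, and has order at least $n+S^2/(8n)-1$.
\end{proposition}

\begin{proof}
Let $P(z)=\sum_{j<n}(-(S-1)z)^j/j!$. For $|\zeta|\le n/5$ we have
\[
\Big|\sum_{j\ge n}\zeta^j/j!\Big|\le2(e/5)^n<|e^\zeta| .
\]
So all zeros of $P$ have modulus greater than $20$. Fix $\rho\in(0,1)$. For small $\tau>0$ let $Y=z/(1-z)+\tau z/P(z)$ and $\cG(z)=Y(\rho z)/Y(\rho)$. This is a distribution of degree $n$ satisfying ({\bf A2}) with $K=1$. Since $P(z)=e^{-(S-1)z}+O(z^n)$, we have $s_1=S$ and $s_k=1$ for $2\le k<n$. For $k\ge n$ we have $|s_k-1|\le n20^{-k}\le e^{-2k}$. This gives ({\bf A1}) and $\Delta<0$.

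Let $\widetilde A$ be minimal, of order $n+d$. If $d>S/2$ we are done. Otherwise we use the inequality $(\tr\widetilde A)^2\le(n+d)\tr\widetilde A^2$ of Loewy and London \cite{LL} and Johnson \cite{Johnson}, which is Cauchy--Schwarz applied to the diagonal. With Proposition \ref{prop:lower} it gives $S^2/4\le(S-d)^2\le2n(1+d)$.
\end{proof}

\section{Minimal Continuous-time PH Representation}\label{sec:cts}

Let $\cL(s)$ be the Laplace-Stieltjes transform (LST) of a continuous-time PH distribution without mass at zero. Let $\lambda_1,\ldots,\lambda_n$ be its poles, with $\lambda_1>{\sf Re}(\lambda_i)$ for $i\ge2$. A representation is a probability vector $\alpha$ and a nonsingular subgenerator $A$ with $\cL(s)=-\alpha(sI-A)^{-1}A\one^\top$. Put
\[
\Delta_c=\sup_{t>0}\Big(-\sum_{i=1}^ne^{(\lambda_i-\lambda_1)t}\Big),\qquad\cG_\lambda(z)=\cL\Big(\frac{\lambda(1-z)}z\Big)\quad(\lambda>0).
\]
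The function $\cG_\lambda$ has degree $n$ and poles $\gamma_i=1+\lambda_i/\lambda$. The substitution $\widetilde A=I+A/\lambda$ matches the representations of $\cG_\lambda$ with those of $\cL$ whose holding rates $-a_{ii}$ are at most $\lambda$. This is uniformization; see \cite[Theorem 3]{LYZ}.

\begin{theorem}\label{thm:cts}
We always have $\ord(\cL)\ge n+\lceil\Delta_c\rceil_+$. Suppose that $\cG_\lambda$ has nonnegative coefficients and satisfies the assumptions of Section \ref{sec:problem}, with associated numbers $\Delta$ and $\delta$. Then the least order of a representation of $\cL$ with holding rates at most $\lambda$ lies between the two bounds in \eqref{eq:main}. In particular, $\ord(\cL)\le n+\lceil\Delta+\delta\rceil_+$, and $\ord(\cL)=n$ if $s_k\ge\delta$ for all $k$.
\end{theorem}

\begin{proof}
As in Proposition \ref{prop:lower}, a minimal representation of order $m$ has $e^{At}=O(e^{\lambda_1t})$. So $0\le e^{-\lambda_1t}\tr e^{At}\le\sum_ie^{(\lambda_i-\lambda_1)t}+m-n$. The rest is Theorem \ref{thm:main}.
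\end{proof}

When there are two time scales, the lower bound is attained also when hidden poles are needed. Remarkably, the order of the slow component plays no role.

\begin{theorem}\label{thm:two}
Let $f_0$ be any PH density of degree $n_0$ with a simple dominant pole, and suppose that its value $\Delta_c$ is not a nonnegative integer. There is an $h_0$ with the following property. Let $h\ge h_0$ and $h^8\le N\le e^{\sqrt h}$. Let $\mu_1,\ldots,\mu_N\in[h,2h]$ be distinct, and let $\pi_0\ge1/2$ and $\pi_1,\ldots,\pi_N>0$ sum to one. Then the density
\[
\pi_0f_0(t)+\sum_{j=1}^N\pi_j\mu_je^{-\mu_jt}
\]
has degree $n=n_0+N$ and order exactly $n+\lceil\Delta_c\rceil_+$.
\end{theorem}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_{n_0}$ be the poles of $f_0$, let $\vartheta(t)=\sum_{i\le n_0}e^{(\lambda_i-\lambda_1)t}$, and let $d=\lceil\Delta_c\rceil_+$, so that $d>\Delta_c$. All constants below depend only on $f_0$. For large $h$ no $-\mu_j$ is a pole of $f_0$, so the degree is $n_0+N$.

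If $d\ge1$, fix $t_0>0$ with $-\vartheta(t_0)>d-1$. The poles $-\mu_j$ add at most $Ne^{-(h+\lambda_1)t_0}=o(1)$ to $\vartheta(t_0)$. So the order is at least $n+d$ by Theorem \ref{thm:cts}.

For the upper bound, the pigeonhole principle gives $N'=\lceil h^3\rceil$ of the rates in an interval of length $h^{-3}$. Let $\lambda$ be the largest of them. The other exponentials cost one state each. It therefore suffices to represent the normalized mixture of $f_0$ and these $N'$ exponentials with $n_0+N'+d$ states. Consider $\cG_\lambda$ for this mixture. Its coefficients are nonnegative once $h$ exceeds the holding rates of a fixed representation of $f_0$.

The dominant pole is $\rho=1+\lambda_1/\lambda$. The $N'$ fast poles lie in $[0,h^{-4}]$, and they contribute between $0$ and $(4/h)^k$ to $s_k$. For $2\le i\le n_0$, put $x_i=(\lambda_i-\lambda_1)/(\lambda+\lambda_1)$. Then $\gamma_i/\rho=1+x_i$, and both $|1+x_i|$ and $|e^{x_i}|$ are at most $e^{-\beta/h}$ for a constant $\beta>0$. Hence $|s_k-1|\le n_0e^{-\beta k/h}$. Moreover
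\[
|(1+x_i)^k-e^{kx_i}|\le ke^{-\beta(k-1)/h}\,|1+x_i-e^{x_i}|=O(1/h).
\]
So $s_k=\vartheta(k/(\lambda+\lambda_1))+O(1/h)$ uniformly in $k$, and $\Delta\le\Delta_c+O(1/h)$.

A partial fraction $(s-\lambda_i)^{-j}$ contributes $\binom{k-1}{j-1}\lambda^{-j}\gamma_i^{k-j}$ to $g_k$. The exponentials together contribute at most $h^{-4(k-1)}$. It follows that $1/w=O(h)$ and $|y_k-1|=O(he^{-\beta k/(2h)})$. The degree is at least $h^3$ and $S\le n_0+1$. Thus ({\bf A1})--({\bf A3}) hold for large $h$, with $K$ a large constant multiple of $h$, and $\delta\to0$. Then $\Delta+\delta<d$, and Theorem \ref{thm:cts} completes the proof.
\end{proof}

\section{Dense Chains, Random Generators and Examples}\label{sec:random}

In the experiments of \cite{LYZ}, a chain is generated, only its transform is kept, and a representation of the same size has to be recovered. We prove that our construction does this. The first result involves no randomness.

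\begin{theorem}\label{thm:dense}
Let $n$ exceed a suitable absolute constant. Suppose that $\cG$ has degree $n$ and has an $n$-order representation $(\alpha,\widetilde A)$ in which the entries of $\widetilde A$ are positive and within a factor $\chi=n^{1/9}$ of one another. Then Steps a--d produce an $n$-order representation from $\cG$ alone.
\end{theorem}

\begin{proof}
The entries of the right Perron vector $v^\top$ of $\widetilde A$ are within a factor $\chi$ of one another. So the stochastic matrix $P=\rho^{-1}\diag(v)^{-1}\widetilde A\,\diag(v)$ has its entries in $[\chi^{-2}/n,\chi^2/n]$. The same holds for its positive powers and its stationary vector $\pi$. In particular $\chi^{-2}\le s_k\le\chi^2$.

Multiplication by $P$ contracts the oscillation of a column by the factor $1-\chi^{-2}$. Hence
\[
|(P^k)_{ij}/\pi_j-1|\le\chi^4e^{-(k-1)/\chi^2}\qquad(k\ge1).
\]
Both $s_k$ and $y_{k+1}$ are convex combinations of the ratios $(P^k)_{ij}/\pi_j$, and $0\le y_1\le\chi^2n$. So ({\bf A1})--({\bf A3}) hold with $K=\lceil\chi^2(3+4\log\chi)\rceil$. Finally $\delta=O(\chi^6(\log n)^2/n)$ is smaller than $\chi^{-2}\le-\Delta$, and Theorem \ref{thm:main} applies with $m=n$.
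\end{proof}

Now let $A$ be a random $n\times n$ subgenerator. Its off-diagonal entries $a_{ij}$ have a common bounded distribution with mean $\mu>0$. Its exit rates $\theta^\top=-A\one^\top$ have a common bounded distribution with mean $\bar\theta>0$. All these variables are independent and nonnegative, and the two distributions do not depend on $n$. This covers the balanced, sparse and stiff cases of \cite{LYZ}, with fixed parameters.

In those cases $\alpha$, $\theta$ and the nonzero $a_{ij}$ have densities, and so the degree is $n$ almost surely. Indeed, for each zero pattern the determinant of $(\alpha A^{i+j}\one^\top)_{0\le i,j<n}$ is a polynomial in these variables. It is nonzero when $\alpha>0$ and $A$ is diagonal with distinct entries.

\begin{theorem}\label{thm:random}
With probability tending to one as $n\to\infty$, the following holds for every $\alpha$ such that $(\alpha,A)$ represents a distribution of degree $n$. Let $\cL$ be its LST and $\lambda=-\sum_i\lambda_i/(n-1)$. Then Steps a--d, applied to $\cG_\lambda$ with $K=2$, produce an $n$-order representation of $\cL$.
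\end{theorem}

\begin{proof}
Let $\epsilon_n=\sqrt{(\log n)/n}$. We work on the intersection of three events, each of probability tending to one. First, by Hoeffding's inequality, uniformly in $i$,
\[
\sum_{j\ne i}a_{ij}=n\mu(1+O(\epsilon_n)),\qquad\sum_{j\ne i}a_{ij}\theta_j=n\mu\bar\theta(1+O(\epsilon_n)).
\]
Second, by the same inequality, $\sum_{i\ne j}a_{ij}a_{ji}=n^2\mu^2(1+o(1))$. Third, the matrix with off-diagonal entries $a_{ij}-\mu$ and zero diagonal has spectral norm $O(\sqrt n)$. This is the standard bound for independent, centered and uniformly bounded entries \cite[Theorem 4.4.5]{Ver}.

We have $\lambda=-\tr A/(n-1)=n\mu(1+O(\epsilon_n))$. The matrix $P=I+A/\lambda$ has trace one, and its diagonal entries are $O(\epsilon_n)$, possibly negative. It differs from the orthogonal projection $\one^\top\one/n$ by at most $r/2$ in spectral norm, where $r$ is a constant multiple of $\epsilon_n$. So $P$ has one simple eigenvalue $\rho=1+O(\epsilon_n)$, with spectral projection $\Pi$ say, and its other eigenvalues have modulus at most $r/2$. On the circle $|x|=r$ the resolvent has norm at most $2/r$, and Cauchy's formula gives
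\begin{equation}\label{eq:power}
\|P^k-\rho^k\Pi\|\le2r^k\qquad\mbox{in spectral norm.}
\end{equation}
Now $s_1=1/\rho$, and $\rho^2s_2\ge\lambda^{-2}\sum_{i\ne j}a_{ij}a_{ji}=1+o(1)$. For all $k$ we have $|s_k-1|\le nr^k$, and $nr^3\to0$. Thus ({\bf A1}) holds with $K=2$, $S=O(\log n)$ and $\Delta\le-1/2$. So ({\bf A3}) holds and $\delta\to0$.

It remains to examine $g_k=\alpha P^{k-1}\theta^\top/\lambda$. Entrywise, $P\theta^\top=\bar\theta\one^\top+o(1)$. The row sums and the absolute row sums of $P$ are $1+o(1)$, so the same is true of $P^2\theta^\top$. By \eqref{eq:power}, the entries of $P^k\theta^\top-\rho^k\Pi\theta^\top$ are $O(\sqrt n\,r^k)$. Taking $k=2$ gives $\Pi\theta^\top=\bar\theta\one^\top+o(1)$. Since $y_k=\alpha P^{k-1}\theta^\top/(\rho^{k-1}\alpha\Pi\theta^\top)$, we obtain, uniformly in $\alpha$,
\[
0\le y_1=O(1),\qquad y_2=1+o(1),\qquad|y_k-1|=O\big(\sqrt n\,(2r)^{k-1}\big)\quad(k\ge3).
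\]
So all $g_k$ are nonnegative and ({\bf A2}) holds. Theorem \ref{thm:main} applies with $m=n$, and $\lambda(\widetilde A-I)$ is the required subgenerator.
\end{proof}

We close with three examples in which hidden poles are needed.

\begin{example}
Fix $\rho\in(0,1)$ and let $g_k$ be proportional to $\rho^ky_k$, where
\[
y_k=1+\tfrac12(0.9^k+0.8^k)\cos(\pi k/2)+2^{-k}\,1_{\{k\le N\}} .
\]
The degree is $N+5$, and $s_k=1+2(0.9^k+0.8^k)\cos(\pi k/2)$. So $\Delta=-s_2=1.9$, and the order is exactly $N+7$ for all large $N$. This remains true if the first $\lfloor\sqrt N\rfloor$ of the $y_k$ are replaced by arbitrary numbers in $[0,2]$.
\end{example}

\begin{example}
Fix $\rho,r\in(0,1)$ and let $\zeta_1,\ldots,\zeta_N$ be independent and uniform in the disc of radius $r$. Let $g_k$ be proportional to $\rho^k(1+N^{-1}\sum_j{\sf Re}(\zeta_j^k))$. The degree is $n=2N+1$ almost surely, and ({\bf A1}) and ({\bf A2}) hold with $K=O(\log n)$. The variables $s_k-1=2\sum_j{\sf Re}(\zeta_j^k)$ are centered and uncorrelated, with variances $2Nr^{2k}/(k+1)$. Hence $S=O(\sqrt n)$ and $\delta=O((\log n)^2)$ in probability. Theorem \ref{thm:main} and the central limit theorem in $\ell^2$ give a limit law for the order:
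\[
\frac{\ord(\cG)-n}{\sqrt n}\ \Longrightarrow\ \sup_{k\ge1}\frac{r^k\xi_k}{\sqrt{k+1}},
\]
where the $\xi_k$ are independent standard normal variables.
\end{example}

\begin{example}
Let $f_0(t)$ be proportional to $e^{-t}(2+e^{-t/100}\cos t)$, which has degree three. The poles of a distribution of order $m$ satisfy $|{\sf Im}(\lambda_i)|\le(\lambda_1-{\sf Re}(\lambda_i))\cot(\pi/m)$, see \cite{OC91}. So $f_0$ needs more than $300$ hidden poles. But $0<\Delta_c<1$, and so each mixture in Theorem \ref{thm:two} needs exactly one.
\end{example}

\section{Concluding Remarks}\label{sec:conclude}

For distributions of large degree with a spectral gap and moderate power sums, the only essential obstruction to a representation of given size is the sign of the traces. This decides whether order equals degree, counts and identifies the hidden poles when it does not, and gives a minimal representation explicitly, apart from a narrow window at each integer value of $\Delta$.

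The results have limits. The constants are large, and the construction is stated in exact arithmetic with an exponentially small feedback. It does not replace numerical search at the sizes tested in \cite{LYZ}. Multiple dominant poles are not covered. In continuous time with unrestricted rates, we have determined the order when the upper bound of Theorem \ref{thm:cts} equals $n$ and in the setting of Theorem \ref{thm:two}. In general the two bounds of Theorem \ref{thm:cts} may differ, and closing this gap would require a construction that exploits unequal holding rates.

\appendix

\section{Proof of Lemma \ref{lem:block}}

\begin{proof}
We have $v_0=1$, $v_k\ge\kappa_k/k\ge c^k/(2k)$ and $kv_k=\sum_{i<k}\kappa_{k-i}v_i$. For $k\ge1$ it follows that
\[
kv_k-(k-1)v_{k-1}=\kappa_1v_{k-1}+\sum_{i\le k-2}(\kappa_{k-i}-\kappa_{k-1-i})v_i\le v_{k-1}.
\]
So $v_k\le v_{k-1}$, and
\[
(1-z)V_{<T}=1-\sum_{k=1}^{T-1}(v_{k-1}-v_k)z^k-v_{T-1}z^T
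\]
is a block with the stated last weight.

The coefficients of $V$ and of $1/V$ are bounded in modulus by those of $(1-cz)^{-3}$. With $R'=1+3/(4K)$ this gives $\|1/V\|_R\le(2K+2)^3$ and $\|V\|_{R'}\le(4K+4)^3$. Since $R/R'=1-1/(4K+3)\le e^{-1/(7K)}$,
\[
\|V_{<T}/V-1\|_R\le\|1/V\|_R\,(R/R')^T\,\|V\|_{R'}\le(8K)^6e^{-T/(7K)} .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:series}}

\begin{proof}
By summing over paths, the entry of $z(I-zH_0)^{-1}\ee_m^\top$ at the $k$th state from the end of the line is $z^k$ for $k\le L$. At the $i$th state from the end of block $j$ it is
\[
\psi_{ji}(z)=\frac{z^{\,i+\ell_{j+1}+\cdots+\ell_J+L}}{\varphi_j(z)\cdots\varphi_J(z)} .
\]
Put $f^{(J)}=\sum_{k\ge1}f_{L+k}z^k$. For $j=J,\ldots,1$ define numbers $x_{ji}$ and a series $f^{(j-1)}$ without constant term by
\begin{equation}\label{eq:peel}
\varphi_jf^{(j)}=\sum_{i=1}^{\ell_j}x_{ji}z^i+z^{\ell_j}f^{(j-1)} .
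\end{equation}
The polynomial $z^LDf^{(J)}=Df-D\sum_{k\le L}f_kz^k$ has degree at most $m$. By downward induction, $\varphi_1\cdots\varphi_jf^{(j)}$ is a polynomial of degree at most $\ell_1+\cdots+\ell_j$ without constant term. So $f^{(0)}=0$, and
\[
f=\sum_{k\le L}f_kz^k+\sum_{j,i}x_{ji}\psi_{ji}.
\]
The vector $x$ consists of the $f_k$ with $k\le L$ and the $x_{ji}$. Only $f_1,\ldots,f_m$ enter its computation, and step $j$ costs $O(m\ell_j)$ operations.

It remains to prove $x_{ji}\ge0$. Put $\theta_J=\theta$ and $\theta_{j-1}=2\theta_j/\varphi_j(1/a)$ for $j\ge2$. By \eqref{eq:flat}, $\theta_J\le\cdots\le\theta_1$ and $2\theta_1\le u_{1\ell_1}a^{-\ell_1}\le1$. We claim that there are $h_j>0$ with
\[
|f^{(j)}_k/(h_ja^k)-1|\le\theta_j\qquad\mbox{for all }k\ge1 .
\]
This holds for $j=J$ by assumption. Suppose it holds for $j$. Since $\sum_iu_{ji}a^{-i}\le1$, the coefficient of $z^k$ in $\varphi_jf^{(j)}$, divided by $h_ja^k$, differs by at most $2\theta_j$ from
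\[
\beta_k=1-\sum_{i\le\min\{k-1,\ell_j\}}u_{ji}a^{-i}.
\]
For $k>\ell_j$ we have $\beta_k=\varphi_j(1/a)$, which by \eqref{eq:peel} proves the claim for $j-1$ when $j\ge2$. For $k\le\ell_j$ we have $\beta_k\ge\varphi_j(1/a)+u_{j\ell_j}a^{-\ell_j}$. This is at least $2\theta_j$: for $j\ge2$ because $\theta_{j-1}\le1$, and for $j=1$ by \eqref{eq:flat}. Hence all $x_{jk}$ are nonnegative.
\end{proof}

\end{document}
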